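\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title[Consistency for Random Coefficient Binary Response]{An elementary consistency proof for the\\ random coefficient binary response model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consistency of nonparametric maximum likelihood estimators is usually derived from a law of large numbers, either a uniform one or one for local suprema of the log likelihood. Gu and Koenker (2018) take the second route for the binary response model with fixed and random coefficients. We show that Markov's inequality is enough. Each factor of the likelihood is the mass of a half-space, so the definition of the Prokhorov metric already bounds the likelihood on a whole ball of parameters by one explicit product. The proof needs no continuity lemma, no integrability lemma and no law of large numbers. It gives exponential error bounds and extends to unbounded coefficients. We also determine exactly when the model is identified, making explicit a non-collinearity condition that is tacit in the original theorem.
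\end{abstract}
\maketitle

\section{Introduction}

Most consistency proofs for maximum likelihood descend from Wald (1949), whose method was carried over to mixtures by Kiefer and Wolfowitz (1956). For binary response, consistency of the nonparametric maximum likelihood estimator (NPMLE) was proved by Cosslett (1983) when only the intercept is random, and by Ichimura and Thompson (1998) when all the coefficients are. Gu and Koenker (2018) combine the two cases in the model
\begin{equation}\label{eq:model}
y_i = 1\{(1,z_i^\top)\eta_i + w_i^\top\theta_0 \ge v_i\}.
\end{equation}
The data $(y_i,z_i,v_i,w_i)$ are iid, with $z_i\in\RR^{d-1}$, $v_i\in\RR$ and $w_i\in\RR^p$. The unobserved $\eta_i\in\RR^d$ has distribution $F_0$. Their main statistical result, Theorem 4, asserts that the NPMLE of $(\theta_0,F_0)$ is strongly consistent. Our aim is a simpler proof.

Wald's method takes the supremum of the log likelihood of one observation over a small ball of parameters. This supremum must be shown to be measurable, integrable from above, and convergent as the ball shrinks. Jensen's inequality and a strong law that allows infinite means then dispose of the ball. Concise versions appear in van der Vaart (1998, Theorem 5.14) and Chen (2017), and Gu and Koenker follow the latter. Pfanzagl (1988) avoids the integrability condition, but retains the suprema, their continuity and the strong law. His argument, like the subsequence arguments of Jewell (1982) and Groeneboom and Wellner (1992), also exploits convexity of the model, which is generally lost when $\theta_0$ is unknown. The empirical process approach of van de Geer (1993) and van der Vaart and Wellner (2000) obtains convergence of the fitted probabilities from a uniform law of large numbers, after which a further argument is needed to recover the parameters. Li, Zhang and Bing (2026) use entropy methods to obtain rates for the related logistic mixture model.

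The simplification offered here comes from one observation. The likelihood of \eqref{eq:model} is a product of masses of sets, and the Prokhorov metric is defined by an inequality between masses of sets. Every ball therefore comes with an explicit upper bound for the likelihood, and there is no supremum to study. The other two devices we use are classical. Covering by finitely many balls is due to Wald. Markov's inequality for the square root of a likelihood ratio may be found in Ibragimov and Has'minskii (1981, Chapter I), and is combined with bracketing in Wong and Shen (1995) and Barron, Schervish and Wasserman (1999). No result from any of these works is assumed.

We first describe the bound for a single random coefficient, and then in general. Identification and consistency are taken up next. Appendix A contains the proofs, and Appendix B shows why collinear covariates have to be excluded.

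\section{Univariate Neighbourhoods}

Suppose for the moment that $y_i=1\{\eta_i\ge v_i\}$. An observation then contributes either $F[v_i,\infty)$ or $F(-\infty,v_i)$ to the likelihood of $F$. If the L\'evy distance from $F$ to $F'$ is less than $\epsilon$, then for every $v$,
\[
F'[v,\infty)\le F[v-\epsilon,\infty)+\epsilon,
\qquad
F'(-\infty,v)\le F(-\infty,v+\epsilon)+\epsilon .
\]
So give $F$ an advantage: move each threshold by $\epsilon$ in its favour, and add $\epsilon$ to each probability. If $F_0$ still has the larger likelihood, it beats all the neighbours of $F$ at once. Since a continuously distributed threshold almost surely misses the atoms of $F$, the advantage vanishes with $\epsilon$.

\section{Multivariate Neighbourhoods}\label{sec:multi}

In the general model we regard a fixed coefficient as a degenerate random one. Stack the covariates and the coefficients as $a=(1,z,w)$ and $b=(\eta,\theta)$, and represent $(\theta,F)$ by the distribution $G=F\otimes\delta_\theta$ on $\RR^{d+p}$. Weak convergence of $G$ is equivalent to convergence of $\theta$ together with weak convergence of $F$. An observation determines the half-spaces
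\[
H=\{b: a^\top b\ge v\},\qquad
R=\begin{cases} H & \text{if } y=1,\\ H^c & \text{if } y=0,\end{cases}
\]
and the likelihood of the sample is $L_n(G)=\prod_{i=1}^n G(R_i)$.

Let $A^\epsilon$ be the set of points at distance less than $\epsilon$ from $A$. The Prokhorov distance $\pi(G,G')$ is the infimum of those $\epsilon>0$ for which
\[
G'(A)\le G(A^\epsilon)+\epsilon \quad\text{and}\quad G(A)\le G'(A^\epsilon)+\epsilon
\quad\text{for all Borel sets } A.
\]
It metrizes weak convergence, and the distributions on a compact set form a compact space (Billingsley 1999, Theorems 5.1 and 6.8). Directly from the definition,
\begin{equation}\label{eq:bound}
L_n(G')\le\prod_{i=1}^n\{G(R_i^\epsilon)+\epsilon\}
\qquad\text{whenever } \pi(G,G')<\epsilon .
\end{equation}
Here $R^\epsilon=\{b:(2y-1)(a^\top b-v)>-\epsilon\|a\|\}$ is again a half-space with a shifted threshold. The right side of \eqref{eq:bound} is a product of iid random variables, and it does not involve $G'$.

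\section{Identification and Consistency}

We work under the three assumptions of Gu and Koenker.

\begin{assumption}\label{A1}
The coefficient $\eta$ is independent of $(z,v,w)$.
\end{assumption}

\begin{assumption}\label{A2}
The pair $(\theta_0,F_0)$ lies in $\Theta\times\FF$, where $\Theta\subset\RR^p$ is compact and $\FF$ consists of the distributions on a compact subset of $\RR^d$.
\end{assumption}

\begin{assumption}\label{A3}
The conditional laws of $v$ given $(z,w)$, and of $z$ given $w$, are absolutely continuous with full support.
\end{assumption}

Put $G_0=F_0\otimes\delta_{\theta_0}$ and $\GG=\{F\otimes\delta_\theta:\theta\in\Theta,\ F\in\FF\}$. Assumption \ref{A1} gives $\PP(y=1\mid z,v,w)=G_0(H)$, and Assumption \ref{A2} makes $\GG$ compact. The parameters that generate the same data distribution as $G_0$ form the set
\[
\GG_0=\{G\in\GG: G(H)=G_0(H)\text{ almost surely}\},
\]
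and $(\theta_0,F_0)$ is \emph{identified} when $\GG_0=\{G_0\}$. The only obstacle to identification is that a constant may be moved between $w^\top\theta$ and the random intercept.

\begin{theorem}\label{thm:id}
Under Assumptions \ref{A1} and \ref{A3}, a member $F\otimes\delta_\theta$ of $\GG$ lies in $\GG_0$ if and only if there is a constant $c$ such that $w^\top(\theta-\theta_0)=c$ almost surely and $F_0$ is the translate of $F$ by $(c,0,\dots,0)$. In particular, $(\theta_0,F_0)$ is identified if
\begin{equation}\label{eq:rank}
\text{there is no $u\neq0$ for which $w^\top u$ is almost surely constant.}
\end{equation}
\end{theorem}

\begin{remark}
Condition \eqref{eq:rank} allows discrete $w$, and is vacuous when $w$ is absent. Gu and Koenker do not list it, but they use it in the proof of their Theorem 3 when they recover $\theta_0$ by varying $w$. Without some such condition both their Theorems 3 and 4 fail; see Appendix B. Our consistency statement requires only identification itself, so it covers every case in which consistent estimation is possible.
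\end{remark}

Let $\hat G_n=\hat F_n\otimes\delta_{\hat\theta_n}$ be any member of $\GG$ satisfying
\begin{equation}\label{eq:mle}
L_n(\hat G_n)\ge L_n(G_0).
\end{equation}
Every version of the NPMLE qualifies, however it places its mass within the cells cut out by the $R_i$. If the choice is not measurable, probabilities concerning $\hat G_n$ should be read as outer probabilities.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{A1}--\ref{A3}, for every open subset $U$ of $\GG$ containing $\GG_0$ there are $J<\infty$ and $r\in(0,1)$ such that
\[
\PP(\hat G_n\notin U)\le J r^n\qquad\text{for all } n.
\]
Consequently, whenever $(\theta_0,F_0)$ is identified, and in particular under \eqref{eq:rank}, with probability one $\hat\theta_n\to\theta_0$ and $\hat F_n\to F_0$ weakly.
\end{theorem}

\begin{remark}
The last sentence is the consistency theorem of Gu and Koenker. Their continuity lemma (Lemma 2) is stated only at absolutely continuous $F$, although the covering argument needs it at every $F$. The issue does not arise here, since \eqref{eq:bound} holds for all distributions.
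\end{remark}

In practice the likelihood is maximized with no restriction on the support. Gu and Koenker remark that bounded support can be relaxed. Moving the coefficients to the sphere, the parameter space used by Ichimura and Thompson (1998), lets the same proof remove it.

\begin{theorem}\label{thm:unbounded}
Theorems \ref{thm:id} and \ref{thm:main} remain true when $\FF$ is the set of all distributions on $\RR^d$.
\end{theorem}

Because only \eqref{eq:mle} is required, this also covers maximization over any subclass containing the truth, such as the class of all compactly supported distributions.

\section{Conclusion}

When a likelihood is a product of masses of sets, the metric in which consistency is stated also supplies the inequality that proves it. For binary response, the continuity and integrability analysis of earlier proofs reduces to the fact that a given point almost surely misses a random hyperplane. The constants in the exponential bound come from compactness, so a rate of convergence for $\hat F_n$ would require a quantitative form of Theorem \ref{thm:id}.

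\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=2pt}
\item Barron, A., M. J. Schervish and L. Wasserman (1999): ``The consistency of posterior distributions in nonparametric problems,'' \emph{Annals of Statistics}, 27, 536--561.
\item Billingsley, P. (1999): \emph{Convergence of Probability Measures}, 2nd ed. Wiley.
\item Chen, J. (2017): ``Consistency of the MLE under mixture models,'' \emph{Statistical Science}, 32, 47--63.
\item Cosslett, S. R. (1983): ``Distribution-free maximum likelihood estimator of the binary choice model,'' \emph{Econometrica}, 51, 765--782.
\item Groeneboom, P. and J. A. Wellner (1992): \emph{Information Bounds and Nonparametric Maximum Likelihood Estimation}. Birkh\"auser.
\item Gu, J. and R. Koenker (2018): ``Nonparametric maximum likelihood methods for binary response models with random coefficients,'' arXiv:1811.03329. Numbering follows the revised version.
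\item Ibragimov, I. A. and R. Z. Has'minskii (1981): \emph{Statistical Estimation: Asymptotic Theory}. Springer.
\item Ichimura, H. and T. S. Thompson (1998): ``Maximum likelihood estimation of a binary choice model with random coefficients of unknown distribution,'' \emph{Journal of Econometrics}, 86, 269--295.
\item Jewell, N. P. (1982): ``Mixtures of exponential distributions,'' \emph{Annals of Statistics}, 10, 479--484.
\item Kiefer, J. and J. Wolfowitz (1956): ``Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters,'' \emph{Annals of Mathematical Statistics}, 27, 887--906.
\item Li, M., P. Zhang and X. Bing (2026): ``Nonparametric maximum likelihood estimation for mixtures of logistic regressions,'' arXiv:2611.14445.
\item Pfanzagl, J. (1988): ``Consistency of maximum likelihood estimators for certain nonparametric families, in particular: mixtures,'' \emph{Journal of Statistical Planning and Inference}, 19, 137--158.
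\item van de Geer, S. (1993): ``Hellinger-consistency of certain nonparametric maximum likelihood estimators,'' \emph{Annals of Statistics}, 21, 14--44.
\item van der Vaart, A. W. (1998): \emph{Asymptotic Statistics}. Cambridge University Press.
\item van der Vaart, A. W. and J. A. Wellner (2000): ``Preservation theorems for Glivenko-Cantelli and uniform Glivenko-Cantelli classes,'' in \emph{High Dimensional Probability II}, 115--133. Birkh\"auser.
\item Wald, A. (1949): ``Note on the consistency of the maximum likelihood estimate,'' \emph{Annals of Mathematical Statistics}, 20, 595--601.
\item Wong, W. H. and X. Shen (1995): ``Probability inequalities for likelihood ratios and convergence rates of sieve MLEs,'' \emph{Annals of Statistics}, 23, 339--362.
\end{list}}

\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem \ref{thm:id}]
We use the Cram\'er--Wold argument, as do Gu and Koenker. Let $G=F\otimes\delta_\theta\in\GG_0$ and put $c(w)=w^\top(\theta-\theta_0)$. By full support, for almost every $(z,w)$ we have $G\{a^\top b\ge v\}=G_0\{a^\top b\ge v\}$ for a dense set of $v$. Thus $a^\top b$ has the same law under $G$ and $G_0$. In terms of characteristic functions,
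\[
e^{itc(w)}\phi_F(t,tz)=\phi_{F_0}(t,tz)\qquad\text{for all } t\in\RR.
\]
For almost every $w$ this holds for a dense set of $z$, and the corresponding points $(t,tz)$ are dense in $\RR^d$. By continuity, $e^{is_1c(w)}\phi_F(s)=\phi_{F_0}(s)$ for all $s\in\RR^d$, so $F_0$ is the translate of $F$ by $(c(w),0,\dots,0)$. Different shifts of a probability distribution are different, so $c(w)$ is almost surely constant.

Conversely, the stated conditions give $a^\top b$ the same law under $G$ and $G_0$ for almost every $a$, so $G\in\GG_0$. Under \eqref{eq:rank} they force $\theta=\theta_0$, and hence $c=0$ and $F=F_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $G\in\GG\setminus\GG_0$. Given the covariates, $R$ equals $A\in\{H,H^c\}$ with probability $G_0(A)$. Hence $G_0(R)>0$ almost surely, and
\[
r_\epsilon:=\EE\sqrt{\frac{G(R^\epsilon)+\epsilon}{G_0(R)}}
=\EE\sum_{A\in\{H,H^c\}}\sqrt{G_0(A)\{G(A^\epsilon)+\epsilon\}} .
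\]
By Fubini's theorem and Assumption \ref{A3}, $\EE\, G(\partial H)=\int\PP(v=a^\top b)\,dG(b)=0$. So almost surely $G(A^\epsilon)\downarrow G(\bar A)=G(A)$ as $\epsilon\downarrow0$, and bounded convergence gives
\[
\lim_{\epsilon\downarrow0}r_\epsilon
=\EE\sum_{A}\sqrt{G_0(A)G(A)}
=1-\tfrac12\,\EE\sum_{A}\Big(\sqrt{G_0(A)}-\sqrt{G(A)}\Big)^2<1,
\]
the inequality being strict because $G\notin\GG_0$. Choose $\epsilon$ with $r_\epsilon<1$. By \eqref{eq:bound}, \eqref{eq:mle}, Markov's inequality and independence,
\[
\PP\{\pi(G,\hat G_n)<\epsilon\}
\le\PP\Bigg\{\prod_{i=1}^n\sqrt{\frac{G(R_i^\epsilon)+\epsilon}{G_0(R_i)}}\ge1\Bigg\}
\le r_\epsilon^{\,n}.
\]
Finitely many such balls cover the compact set $\GG\setminus U$, and adding their bounds gives $\PP(\hat G_n\notin U)\le Jr^n$. If $\GG_0=\{G_0\}$, take for $U$ the ball of radius $1/m$ about $G_0$, for $m=1,2,\dots$. The Borel--Cantelli lemma gives $\pi(\hat G_n,G_0)\to0$ almost surely.
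\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unbounded}]
The proof of Theorem \ref{thm:id} placed no restriction on supports. The proof of Theorem \ref{thm:main} needed only that the parameter set be compact, and that each of its members almost surely give no mass to the boundary of the half-space. We embed $\GG$ in a set with these two properties, without enlarging $\GG_0$.

The map $T(b)=(b,1)/\|(b,1)\|$ is a homeomorphism of $\RR^{d+p}$ onto the open hemisphere $\{(b,s):\|(b,s)\|=1,\ s>0\}$. Also $b\in H$ if and only if $T(b)$ lies in the half-space $\tilde H=\{(b,s):a^\top b\ge vs\}$. Identify each $G\in\GG$ with its image under $T$. This preserves the likelihood and, by the continuous mapping theorem, the topology. Let $\bar\GG$ be the closure of $\GG$ among distributions on the sphere. It is compact. Since $\GG$ is closed among distributions on $\RR^{d+p}$, any member of $\bar\GG$ with no mass on the equator $E=\{s=0\}$ belongs to $\GG$.

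Members of $\bar\GG$ are carried by the closure of $T(\RR^d\times\Theta)$. As $\Theta$ is bounded, the points of this closure on $E$ have the form $(\eta,0,0)$ with $\|\eta\|=1$. Such a point lies on $\partial\tilde H$ with probability $\PP\{(1,z^\top)\eta=0\}=0$. A point with $s>0$ does so with probability $\PP(v=a^\top b/s)=0$. By Fubini's theorem, $G(\partial\tilde H)=0$ almost surely for each $G\in\bar\GG$.

Finally, suppose $G\in\bar\GG$ and $G(\tilde H)=G_0(\tilde H)$ almost surely. Fix $(z,w)$ for which equality holds on a dense set of $v$. As $v$ runs from $-\infty$ to $\infty$, $G_0(\tilde H)$ falls from $1$ to $0$. Meanwhile $G(\tilde H)$ changes by at most $1-G(E)$, because $\tilde H\cap E$ does not depend on $v$. Hence $G(E)=0$, so $G\in\GG_0$. The proof of Theorem \ref{thm:main} now applies to $\bar\GG$ and any open subset of it whose intersection with $\GG$ is $U$.
\end{proof}

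\section{A Collinearity Counterexample}

Let $\xi$, $v$ and the coordinates of $z$ be independent standard Gaussian variables, independent of $\eta$. Take $w=(\xi,\xi)^\top$, $\Theta=[0,1]^2$ and any $F_0\in\FF$. Assumptions \ref{A1}--\ref{A3} hold, yet $\theta_0=(1,0)^\top$ and $\theta_0=(0,1)^\top$ produce identical data, so no estimator is consistent at both values. The same reasoning applies whenever $\GG_0$ has more than one member. The identification proviso in Theorem \ref{thm:main} therefore cannot be dropped.

\end{document}
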